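# Random sign matrices in an arbitrary orthonormal basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for quantum state testing rely on the random matrix $H=d^{-1/2}\sum_i z_iV_i$, where the $z_i$ are independent signs and the $V_i$ form an arbitrary orthonormal basis of the $d\times d$ Hermitian matrices. In the entrywise basis, $H$ is a Wigner matrix. In other bases its entries can be strongly dependent, and its spectrum was understood only on scales far above the eigenvalue spacing. We show that the fine theory of Wigner matrices holds in every basis. The eigenvalues are optimally rigid, the eigenvectors satisfy eigenstate thermalization with the optimal Hilbert–Schmidt error, and the local statistics are Tracy–Widom at the edge and sine-kernel in the bulk. Up to $d^{1-\zeta}$ of the coefficients may be deleted and up to $d^{3/2-\zeta}$ may be skewed. Both exponents are sharp. In particular, third moments can destroy rigidity, which does not happen for Wigner matrices.

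## 1 Introduction

To prove that quantum state testing is hard, one needs random states that are far from the maximally mixed state but look like it to the tester. Liu and Acharya [LA24a, LA24b] obtain such states by perturbing $\mathbb I_d/d$ with a multiple of
$$W=\sum_{i=1}^{\ell}z_iV_i,$$
where $V_1,\dots,V_\ell$ are orthonormal traceless Hermitian matrices and the $z_i$ are independent signs. The basis is left arbitrary so that it can be tailored to the measurements. Their key estimate is that $\|W\|_{\rm op}=O(\sqrt d)$ with high probability, whatever the basis. Similar instances have since been used in other testing models [DSW26, WC26].

With Gaussian coefficients, every full basis gives the same matrix, the Gaussian unitary ensemble (GUE). With signs, the law depends on the basis. The entrywise basis gives independent entries. In the Pauli basis, the entries fall into groups of about $d$, each a Walsh–Hadamard transform of one set of signs. In a generic basis, every entry depends on every sign. The norm bound is too coarse to notice these differences, which raises the following question.

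> **Can individual eigenvalues and eigenvectors tell in which basis the signs were drawn?**

We show that, for the standard questions of random matrix theory, they cannot.

### 1.1 Problem setup

Let $\mathbb H_d$ be the real space of $d\times d$ Hermitian matrices with inner product $\mathrm{Tr}[AB]$. Fix an orthonormal basis $V_1,\dots,V_{d^2}$, and for $x\in\mathbb R^{d^2}$ put
$$H(x)=\frac1{\sqrt d}\sum_{i=1}^{d^2}x_iV_i .$$
If $g$ is a standard Gaussian vector, then $H(g)$ is the GUE.

**Definition 1.1.** Fix $K\ge1$ and $\zeta\in(0,1)$. A random vector $\xi\in\mathbb R^{d^2}$ is *admissible* if its coordinates are independent, centered and bounded by $K$, and
$$\Xi:=\frac1d\sum_i v_i+\frac1{d^{3/2}}\sum_i\mu_i\le d^{-\zeta},\qquad\text{where } v_i=|\mathbb E\xi_i^2-1|,\quad \mu_i=|\mathbb E\xi_i^3| .$$

Independent signs have $\Xi=0$. The matrix $W/\sqrt d$ has $\Xi=(d^2-\ell)/d$, so it is covered when $\ell\ge d^2-d^{1-\zeta}$.

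We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues and $|u_1\rangle,\dots,|u_d\rangle$ for orthonormal eigenvectors. Let $\rho_{\rm sc}(\lambda)=\frac1{2\pi}\sqrt{(4-\lambda^2)_+}$, and define
$$N(E)=\#\{a:\lambda_a>E\},\qquad n(E)=d\int_E^\infty\rho_{\rm sc},\qquad n(\gamma_a)=a-\tfrac12 .$$

An event holds *with overwhelming probability* (w.o.p.) if, for every $q$, it fails with probability at most $d^{-q}$ once $d$ is large. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^{\epsilon}Y$ w.o.p. for every $\epsilon>0$. Constants may depend on $K$ and $\zeta$, but never on the basis.

### 1.2 Prior results

For Wigner matrices, the relevant results are edge universality [Sos99], bulk universality [EPR+10, TV11], rigidity [EYY12] and eigenstate thermalization [CES21, CEH23].

For an arbitrary basis, the strongest bounds we know come from the universality principle of Brailovskaya and van Handel [BvH24]; see also [Tro26]. It gives the global semicircle law and $\lambda_1=2+\tilde O(d^{-1/6})$. In the Pauli basis the error improves to $\tilde O(d^{-1/3})$. The eigenvalue spacing is much smaller: $d^{-2/3}$ at the edge and $d^{-1}$ in the bulk.

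### 1.3 New results

In Theorems 1–3, the basis is arbitrary, $\xi$ is admissible and $H=H(\xi)$.

**Theorem 1 (Eigenstate thermalization).** For every deterministic $A\in\mathbb C^{d\times d}$,
$$\max_{a,b}\Big|\langle u_a|A|u_b\rangle-\delta_{ab}\frac{\mathrm{Tr}A}{d}\Big|\prec\frac{\|A\|_{\rm HS}}{d}.$$

Taking $A$ of rank one shows that $|\langle\psi|u_a\rangle|^2\prec1/d$ for every fixed unit vector $\psi$. For $d$ a power of two, every non-identity Pauli observable has expectation $O_\prec(d^{-1/2})$ in every eigenvector.

**Theorem 2 (Rigidity).** We have $\sup_E|N(E)-n(E)|\prec1$ and, for all $a$,
$$|\lambda_a-\gamma_a|\prec d^{-2/3}\min\{a,\,d+1-a\}^{-1/3}.$$

**Theorem 3 (Local statistics).** As $d\to\infty$, the following hold.

1. For fixed $r$, the vector $\big(d^{2/3}(\lambda_a-2)\big)_{a\le r}$ has the same limit law as for the GUE. In particular, $\Pr[\lambda_1\le2+sd^{-2/3}]\to F_2(s)$, the Tracy–Widom distribution.
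2. For fixed $E\in(-2,2)$, the point process $\{d\rho_{\rm sc}(E)(\lambda_a-E)\}_a$ converges in law to the determinantal process with kernel $\sin(\pi(x-y))/(\pi(x-y))$.

Neither power of $d$ in the definition of $\Xi$ can be improved.

**Theorem 4 (Sharpness).** Fix $0<\epsilon<1/2$.

1. In every basis, the conclusion of Theorem 2 fails for $W/\sqrt d$ if $\ell\le d^2-d^{1+\epsilon}$.
2. In the entrywise basis, the conclusion of Theorem 1 can fail if $2d-2$ of the signs are replaced by zero.
3. In a suitable basis, the conclusion of Theorem 2 fails if $\lceil d^{3/2+\epsilon}\rceil$ of the signs are replaced by bounded, centered, unit-variance variables with a fixed nonzero third moment.

Rigidity of Wigner matrices needs no condition on third moments, so part 3 is a real effect of the basis. Returning to state testing, we obtain a precise description of the hard instance.

**Corollary 5.** Let $V_1,\dots,V_\ell$ be orthonormal traceless Hermitian matrices with $\ell\ge d^2-d^{1-\zeta}$. Then
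$$\|W\|_{\rm op}=2\sqrt d+O_\prec(d^{-1/6}),\qquad \|W\|_1=\frac8{3\pi}d^{3/2}+O_\prec(\sqrt d).$$
Moreover, $\sigma=\frac1d\big(\mathbb I_d+\frac{W}{(2+sd^{-2/3})\sqrt d}\big)$ is a quantum state with probability tending to $F_2(s)$.

Thus the construction stops producing states when $\|\sigma-\mathbb I_d/d\|_1$ reaches $4/(3\pi)$. The leading constants already follow from [BvH24]. The error terms and the critical window are new.

| Basis | Largest eigenvalue | Rigidity | Thermalization | Bulk statistics |
|---|---|---|---|---|
| Entrywise | Tracy–Widom | optimal | optimal | sine kernel |
| Arbitrary [LA24b] | $O(1)$ | – | – | – |
| Arbitrary [BvH24] | $2+\tilde O(d^{-1/6})$ | – | – | – |
| **Arbitrary (this work)** | **Tracy–Widom** | **optimal** | **optimal** | **sine kernel** |

*Table 1: Results for $H$ with sign coefficients. "Optimal" means up to a factor $d^{\epsilon}$.*

### 1.4 Related work

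**Dependent entries.** Local laws and universality are known when the dependence between entries has short range or decays suitably [Che17, AEK19, EKS19]. An arbitrary basis provides no such decay. For sums of random Pauli strings, [CDB+24] compares moments and resolvents with those of the GUE. That work allows far fewer terms than we do, but it does not reach individual eigenvalues.

**Comparison methods.** We use Lindeberg-type interpolation [Cha06, TV11, EYY12]. Transferring concentration from the GUE under three matching moments appears in [TV13]. Comparisons whose error is controlled by the quantity being estimated appear in [KY17], and iterated comparisons of tail probabilities in [EX23]. Eigenvector overlaps were reduced to two-resolvent traces in [CES21]. Using operator inequalities in place of correlation decay is in the spirit of [BvH24]. Our bulk argument adds a small Gaussian component, following [EPR+10].

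**Organization.** Section 2 explains the main idea and Section 3 collects preliminaries. Section 4 sets up the comparison. Sections 5 and 6 treat eigenvectors and eigenvalues. Section 7 proves Theorem 4 and Corollary 5.

## 2 Our techniques

### 2.1 A circularity

We move continuously from $g$ to $\xi$. For signs three moments match, so the error is a sum of $d^2$ fourth derivatives. Each derivative of a microscopic spectral statistic costs roughly $\sqrt d\,|\langle u_a|V_i|u_b\rangle|$. To keep the sum under control, these overlaps should be of order $1/d$.

In the entrywise basis, this is just eigenvector delocalization. For a normalized Pauli matrix, delocalization gives only $d^{-1/2}$, and the bound we need is Theorem 1 itself. Even with that bound, the sum is of order one rather than small.

### 2.2 A quantity that controls its own derivatives

We choose a positive matrix $R$ that dominates the resolvent at scale $\eta\gg1/d$, and consider
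$$Y_A=\mathrm{Tr}[ARAR].$$
The derivatives of $Y_A$ in the direction $V_i$ are controlled by $Y_A$ and $Y_{V_i}$. Hence the family of these traces, with $A$ ranging over the basis, is closed under the estimates we need.

In every fourth derivative, we bound two of the four factors $V_i$ using $Y_{V_i}$. We sum the other two over the basis using the identity $\sum_iV_iMV_i=\mathrm{Tr}[M]\,\mathbb I_d$. This gains a factor $1/(d\eta)$, which breaks the circularity. The argument works directly at the final scale and needs no local law for $H$ as input. Once the overlaps are controlled, the eigenvalue statements follow from the same comparison.

## 3 Preliminaries

### 3.1 Orthonormal bases

Put $\tau_i=\mathrm{Tr}[V_i]/\sqrt d$, and let $U_i=V_i-\tau_i\mathbb I_d/\sqrt d$ be the traceless part of $V_i$. Expanding the identity in the basis gives $\sum_i\tau_iV_i=\mathbb I_d/\sqrt d$ and $\sum_i\tau_i^2=1$.

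The sum $\sum_iV_iMV_i$ does not depend on the orthonormal basis, and in the entrywise basis it equals $\mathrm{Tr}[M]\,\mathbb I_d$. Therefore
$$\sum_iU_iMU_i=\mathrm{Tr}[M]\,\mathbb I_d-\frac Md .\tag{1}$$

Let $\omega_i=d^{-1/2}+|\tau_i|$. Since $v_i,\mu_i\le K^3$, admissibility gives
$$\sum_i\big(v_i\omega_i^2+\mu_i\omega_i^3+\omega_i^4\big)\le C.\tag{2}$$

If every interval of length $1/d$ contains at most $\kappa$ eigenvalues and $\eta\ge c/d$, then summing over such intervals gives
$$\sum_a|\lambda_a-E-\mathrm i\eta|^{-1}\le C_c\,\kappa\, d\log d.\tag{3}$$

### 3.2 The Gaussian unitary ensemble

**Fact 3.1.** The conclusions of Theorems 1 and 2 hold for the GUE, and its rescaled top eigenvalues converge jointly in law.

Rigidity is [EYY12, Theorem 2.2], and the edge limit is classical [TW94, Sos99]. For Theorem 1, note that the eigenvectors are Haar distributed. A uniform unit vector is a normalized Gaussian vector, so the Hanson–Wright inequality gives $\langle u|A|u\rangle\prec\|A\|_{\rm HS}/d$ for traceless $A$. The off-diagonal terms follow by polarization, because the vectors $(u_a+\theta u_b)/\sqrt2$ with $|\theta|=1$ are also uniform.

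We also use the following result, specialized to the semicircle law.

**Theorem 3.2** ([CNV19, Theorem 1.2]). Let $M_d\in\mathbb H_d$ be deterministic and put $m_d=d\max_a|\lambda_a(M_d)-\gamma_a|$. Suppose that $h=h_d\to0$, that $dh/(\log d)^2\to\infty$, and that $dh/(m_d+1)\to\infty$. Fix $E\in(-2,2)$, let $E_h=E(1+h)/(1+h/2)$, and let $\rho_h$ be the semicircle density of variance $1+h$.

Then the eigenvalues of $M_d+\sqrt h\,H(g)$ form a determinantal process. Its kernel, centered at $E_h$ and rescaled by $d\rho_h(E_h)$, converges locally uniformly to the sine kernel.

The point $E_h$ is the one called $x_t^*$ in [CNV19]. It solves $E=E_h-h\,\mathrm{Re}\,\mathcal G(E_h)$, where $\mathcal G$ is the Cauchy transform of $\rho_h$ and $\mathrm{Re}\,\mathcal G(y)=y/(2+2h)$ in the bulk.

## 4 The comparison framework

Let $g$ be independent of $\xi$, and put
$$x(t)=\sqrt{1-t}\,\xi+\sqrt t\,g,\qquad 0\le t\le1 .$$
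All probability estimates below are uniform in $t$.

The *star* of a point $x$ is $\mathrm{st}(x)=\{x+se_i: i\le d^2,\ |s|\le K\}$. We call a smooth function $X:\mathbb R^{d^2}\to\mathbb R$ *tame* if its partial derivatives of orders one to four are bounded by a fixed power of $d$. For such a function, define
$$[X]_{i,k}(x)=\sup_{|s|\le K}|\partial_i^kX(x+se_i)|,\qquad \nu_i=\max_{1\le k\le4}[X]_{i,k}^{1/k},$$
$$\mathcal D_X=\sum_i\big(v_i\nu_i^2+\mu_i\nu_i^3+\nu_i^4\big).$$

**Lemma 4.1.** For tame $F$ and $0<t<1$,
$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb EF(x(t))\Big|\le K^4\,\mathbb E\sum_i\big(v_i[F]_{i,2}+\mu_i[F]_{i,3}+[F]_{i,4}\big)(x(t)).\tag{4}$$

The proof is a Taylor expansion, given in Appendix A.

Suppose that $F=\Phi(X_1,\dots,X_r)$, where $\Phi$ has bounded derivatives of orders one to four. By the chain rule, $[F]_{i,k}\le C_\Phi\max_j\nu_i(X_j)^k$. Hence the sum in (4) is at most $C_\Phi\sum_j\mathcal D_{X_j}$, and
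$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb E\,\Phi(X_1,\dots,X_r)(x(t))\Big|\le C_\Phi\sum_j\mathbb E\,\mathcal D_{X_j}(x(t)).\tag{5}$$

The next lemma turns a small gain into a bound that holds with overwhelming probability.

**Lemma 4.2 (Transfer).** Let $X$ be tame, with $X(g)\le1$ w.o.p., and fix $c>0$. Suppose that, for each $t$, w.o.p. at least one of the following holds:

1. $\mathcal D_X(x(t))\le d^{-c}$;
2. $X>2$ everywhere on $\mathrm{st}(x(t))$.

Then $X(x(t))\le2$ w.o.p.

*Proof.* Fix an integer $m$. Put $l_j=1+j/(2m)$ and $\pi_j=\sup_t\Pr[X(x(t))>l_j]$. For $0\le j\le2m-2$, choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ up to $l_{j+1}$ and equals $1$ from $l_{j+2}$ on. Apply Lemma 4.1 to $F=\chi(X)$.

In case 2, the sum in (4) vanishes. In case 1, it is at most $C_md^{-c}$. Moreover, in case 1 the values of $X$ on the star differ from $X(x(t))$ by at most $Kd^{-c/4}<1/(2m)$. So the sum vanishes unless $X(x(t))>l_j$. By tameness, the event on which neither case holds contributes $O(d^{-q})$ for every $q$.

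Integrating from $t$ to $1$ gives
$$\pi_{j+2}\le\Pr[X(g)>1]+C_md^{-c}\pi_j+O(d^{-q}).$$
After $m$ iterations, $\pi_{2m}\le C_m'd^{-cm}+O(d^{-q})$. Since $m$ and $q$ are arbitrary, the lemma follows. ∎

## 5 Eigenvectors

Fix a traceless $A_0\in\mathbb H_d$ with $\|A_0\|_{\rm HS}\le1$. Let $\mathcal A$ consist of the nonzero matrices among $A_0,U_1,\dots,U_{d^2}$. For $y\in\mathbb R^{d^2}$, define two quantities:

- $\Lambda(y)$ is the maximum of $d\,|\langle u|A|u'\rangle|$ over $A\in\mathcal A$ and unit eigenvectors $u,u'$ of $H(y)$;
- $\kappa(y)$ is the largest number of eigenvalues of $H(y)$ in an interval of length $1/d$.

**Proposition 5.1.** We have $\sup_{y\in\mathrm{st}(x(t))}\big(\Lambda(y)+\kappa(y)\big)\prec1$.

Theorem 1 follows by taking $t=0$ and applying the proposition to the Hermitian and anti-Hermitian parts of $A-\mathrm{Tr}[A]\,\mathbb I_d/d$.

Neither $\Lambda$ nor $\kappa$ changes when a multiple of the identity is added to $H$. In this section we therefore work with $H^\circ(x)=d^{-1/2}\sum_ix_iU_i$ and its resolvent $G(w)=(H^\circ-w)^{-1}$.

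### 5.1 The weight

Fix $0<\delta\le\zeta/4$ and $E,E'\in\mathbb R$. Put $\eta=d^{-1+4\delta}$, and let $J$ be the least integer with $2^J\eta\ge1$. Let $Z$ be the list of points $E+\mathrm i2^j\eta$ and $E'+\mathrm i2^j\eta$ for $0\le j\le J$. Let $\tilde Z$ be $Z$ together with its complex conjugates, so that $|\tilde Z|\le C\log d$. Define
$$r(\lambda)=1+\sum_{w\in Z}\mathrm{Im}\frac1{\lambda-w},\qquad R=r(H^\circ(x)),\qquad Y_A(x)=\mathrm{Tr}[ARAR].$$

Clearly $1\le r\le5/\eta$, and $r\ge1/(2\eta)$ within distance $\eta$ of $E$ or $E'$. We also have
$$|\lambda-w|^{-1}\le5\,r(\lambda)\qquad\text{for all }w\in\tilde Z.\tag{6}$$
To see this, say $\mathrm{Re}\,w=E$ and put $\Delta=|\lambda-E-\mathrm i\eta|\le|\lambda-w|$. If $\Delta\ge1$, use $r\ge1$. Otherwise some $j\le J$ satisfies $\Delta\le2^j\eta<2\Delta$, and the corresponding term of $r$ is at least $1/(5\Delta)$.

Let $M(x)=\max_{A\in\mathcal A}Y_A(x)$. By (1),
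$$\sum_iY_{U_i}=(\mathrm{Tr}R)^2-\frac{\mathrm{Tr}[R^2]}d\ge\frac12(\mathrm{Tr}R)^2,$$
and therefore
$$\mathrm{Tr}R\le d\sqrt{2M}.\tag{7}$$

### 5.2 The expansion

The next lemma is the core of the paper. It is deterministic.

**Lemma 5.2.** Fix $x$ and put $\beta=25|\tilde Z|\sqrt{M/d}$. For each $A\in\mathcal A$ there are numbers $a_{iA}\in[0,\beta]$ with
$$\sum_ia_{iA}^2\le C(\log d)^2\frac{\sqrt M}\eta\tag{8}$$
such that, for $|s|<1/\beta$,
$$Y_A(x+se_i)=Y_A(x)\Big(1+\sum_{k\ge1}c_ks^k\Big),\qquad |c_1|\le a_{iA},\qquad|c_k|\le a_{iA}^2\beta^{k-2}\quad(k\ge2).$$

*Proof.* Define
$$B=R^{1/2}AR^{1/2},\qquad T_i=d^{-1/2}R^{1/2}U_iR^{1/2},\qquad D_w=R^{-1/2}G(w)R^{-1/2}.$$
Then $\|B\|_{\rm HS}^2=Y_A>0$ and $\|T_i\|_{\rm op}\le\|T_i\|_{\rm HS}\le b:=\sqrt{M/d}$. Also $D_w^\dagger=D_{\bar w}$, and $\|D_w\|_{\rm op}\le5$ by (6).

*Step 1: the series.* At the point $x+se_i$, the resolvent equals
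$$R^{1/2}\sum_{k\ge0}(-s)^kD_w(T_iD_w)^k\,R^{1/2}.$$
Hence the weight at that point equals $R^{1/2}\big(\sum_ks^kQ_k\big)R^{1/2}$, where $Q_0=\mathbb I_d$ and
$$Q_k=\frac{(-1)^k}{2\mathrm i}\sum_{w\in Z}\Big(D_w(T_iD_w)^k-D_{\bar w}(T_iD_{\bar w})^k\Big),\qquad k\ge1 .$$
It follows that $c_kY_A=\sum_{j=0}^k\mathrm{Tr}[Q_jBQ_{k-j}B]$.

*Step 2: the coefficients.* Put
$$\alpha_i=\sum_{w\in\tilde Z}\frac{\|T_iD_wB\|_{\rm HS}}{\|B\|_{\rm HS}}\le5|\tilde Z|\,b .$$
Keeping the last factor $T_iD_w$ next to $B$ gives, for $k\ge1$,
$$\|Q_kB\|_{\rm HS}\le\tfrac52(5b)^{k-1}\alpha_i\|B\|_{\rm HS}.$$
For $k\ge2$, write
$$BD_w(T_iD_w)^kB=(BD_wT_i)\cdot D_w(T_iD_w)^{k-2}\cdot(T_iD_wB).$$
Since $\|BD_wT_i\|_{\rm HS}=\|T_iD_{\bar w}B\|_{\rm HS}$, this gives
$$|\mathrm{Tr}[BQ_kB]|\le\tfrac52(5b)^{k-2}\alpha_i^2\,Y_A .$$
We use this bound for the terms $j=0$ and $j=k$, and Cauchy–Schwarz for the other terms and for $k=1$. The result is $|c_1|\le5\alpha_i$ and
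$$|c_k|\le\big(5+\tfrac{25}4(k-1)\big)(5b)^{k-2}\alpha_i^2\le14(10b)^{k-2}\alpha_i^2,\qquad k\ge2.$$
So the claimed bounds hold with $a_{iA}=5\alpha_i\le\beta$.

*Step 3: summing over the basis.* By (1) and (7),
$$\sum_iT_i^2=\frac1dR^{1/2}\Big(\sum_iU_iRU_i\Big)R^{1/2}\preceq\frac{\mathrm{Tr}R}d\,R\preceq\frac{5\sqrt{2M}}\eta\,\mathbb I_d .$$
The matrix $D_wB$ does not depend on $i$. Hence $\sum_i\|T_iD_wB\|_{\rm HS}^2\le C\sqrt M\,\eta^{-1}\|B\|_{\rm HS}^2$. Cauchy–Schwarz over $w$ now gives (8). ∎

### 5.3 Proof of Proposition 5.1

Let $p=\lceil3/\delta\rceil$ and
$$X=d^{-2\delta p}\sum_{A\in\mathcal A}Y_A^p .$$
This function is tame, because all the resolvents involved have norm at most $1/\eta$. We verify the hypotheses of Lemma 4.2.

*The Gaussian endpoint.* At $x=g$, Fact 3.1 and (3) give $\Lambda\prec1$ and $\mathrm{Tr}R\prec d$. Therefore
$$Y_A=\sum_{a,b}r(\lambda_a)r(\lambda_b)|\langle u_a|A|u_b\rangle|^2\prec1 .$$
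So w.o.p. $X(g)\le(d^2+1)d^{-\delta p}\le1$.

*The derivatives.* Suppose that $X(x)\le3$. Then $M\le3d^{2\delta}$ and $\beta\le C(\log d)\,d^{\delta-1/2}=o(1)$. By Lemma 5.2,
$$X(y)=(1+o(1))X(x)\qquad\text{for all }y\in\mathrm{st}(x).\tag{9}$$
Differentiating the series and using $a_{iA}\le\beta$, we get
$$[Y_A^p]_{i,1}\le Ca_{iA}Y_A^p,\qquad[Y_A^p]_{i,k}\le Ca_{iA}^2\beta^{k-2}Y_A^p\quad(2\le k\le4).$$

Let $\bar a_i^2$ be the average of $a_{iA}^2$ over $A$, with weights proportional to $Y_A^p$. Then $\bar a_i\le\beta$, and $\sum_i\bar a_i^2$ obeys the bound (8). Summing over $A$, with Cauchy–Schwarz for $k=1$, gives
$$[X]_{i,1}\le C\bar a_i,\qquad [X]_{i,k}\le C\bar a_i^2\beta^{k-2}\quad(2\le k\le4).$$
Hence $\nu_i^2\le C\bar a_i\beta\le C\beta^2$, and
$$\mathcal D_X(x)\le C\Big(\beta^2\sum_iv_i+\beta^3\sum_i\mu_i+\beta^2\sum_i\bar a_i^2\Big)\le C(\log d)^4d^{3\delta}\Big(\Xi+\frac1{d\eta}\Big)\le d^{-\delta/2}.$$

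*The two cases.* If $X(y)\le2$ for some $y\in\mathrm{st}(x)$, then $x\in\mathrm{st}(y)$, and (9) applied at $y$ gives $X(x)\le3$. So every point $x$ satisfies one of the two cases of Lemma 4.2. We conclude that w.o.p. $X(x(t))\le2$. By (9), w.o.p. $M\le3d^{2\delta}$ on all of $\mathrm{st}(x(t))$.

*Conclusion.* Take a union bound over $E,E'\in d^{-1}\mathbb Z\cap[-d^2,d^2]$. Since $\|H^\circ(y)\|_{\rm op}\le d^{-1/2}\|y\|_2$, w.o.p. the interval $[-d^2,d^2]$ contains the spectrum at every point of the star.

Given unit eigenvectors $u,u'$, choose $E,E'$ within distance $\eta$ of their eigenvalues. Then
$$|\langle u|A|u'\rangle|^2\le4\eta^2Y_A\le12\,d^{-2+10\delta}.$$
By (7), the number of eigenvalues within distance $\eta$ of any grid point is at most $2\eta\,\mathrm{Tr}R\le Cd^{5\delta}$. Thus $\Lambda+\kappa\le Cd^{5\delta}$ on the star. Since $\delta$ can be taken arbitrarily small, the proof is complete. ∎

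## 6 Eigenvalues

### 6.1 Derivatives of linear statistics

Let $\varphi$ be a fixed smooth function whose derivative is supported in $[-L,L]$, where $L\ge1$. For $E\in\mathbb R$ and $\eta\ge c/d$, put
$$f(\lambda)=\varphi\Big(\frac{\lambda-E}\eta\Big),\qquad S_f(x)=\mathrm{Tr}f(H(x)).$$
Let $\mathcal N$ be the number of eigenvalues in $[E-L\eta,E+L\eta]$.

**Lemma 6.1.** For $1\le k\le4$,
$$|\partial_i^kS_f|\le C_\varphi\frac{\mathcal N}\eta\Big(d^{-1/2}\max_{a,b}|\langle u_a|V_i|u_b\rangle|\Big)^k\Big(\sum_a|\lambda_a-E-\mathrm i\eta|^{-1}\Big)^{k-1}.$$

The proof is in Appendix B. In particular, $S_f$ is tame.

By Proposition 5.1, we have $d^{-1/2}|\langle u_a|V_i|u_b\rangle|\prec\omega_i/d$ throughout the star of $x(t)$. Suppose that $\mathcal N\prec\theta\,d\eta$ on the star, for some deterministic $\theta\in[1/d,1]$. Then Lemma 6.1, (3) and (2) give
$$[S_f]_{i,k}\prec\theta\,\omega_i^k,\qquad \nu_i\prec\theta^{1/4}\omega_i,\qquad\mathcal D_{S_f}\prec\theta^{1/2}\tag{10}$$
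at $x(t)$. Since $\kappa\prec1$, the choice $\theta=1$ is always allowed. By tameness, the last bound also holds in expectation, up to a factor $d^\epsilon$.

Fix a smooth nondecreasing function $\varphi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $S_{E,\eta}$ for the corresponding statistic. It satisfies
$$N(E+\eta)\le S_{E,\eta}\le N(E).\tag{11}$$

### 6.2 Proof of Theorem 2

*The counting function.* Fix $\epsilon\in(0,1)$ and take
$$X=\pm d^{-\epsilon}\big(S_{E,1/d}-n(E)\big).$$
By Fact 3.1 and (11), $X(g)\le1$ w.o.p. By (10) with $\theta=1$, we have $[X]_{i,k}\prec d^{-\epsilon}\omega_i^k$, and so $\mathcal D_X\prec d^{-\epsilon/2}$. Lemma 4.2 gives $S_{E,1/d}-n(E)\prec1$.

Now use (11), a union bound over $E\in d^{-1}\mathbb Z\cap[-3,3]$, and the monotonicity of $N$. This yields
$$\sup_E|N(E)-n(E)|\prec1\qquad\text{at }x(t).\tag{12}$$

*A gain at the edge.* For fixed $C$, (12) shows that $S_{2-Cd^{-2/3},\,1/d}\prec1$ at $x(t)$. By (10) with $k=1$, this statistic changes by $O_\prec(1)$ over the star. So, throughout the star, only $O_\prec(1)$ eigenvalues exceed $2-Cd^{-2/3}+1/d$.

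We may therefore take $\theta=d^{-1/3}$ in (10) near the edge. For fixed $C,h>0$, this gives
$$\mathcal D_{S_{E,\eta}}(x(t))\prec d^{-1/6}\qquad\text{whenever }E\ge2-Cd^{-2/3}\text{ and }\eta=hd^{-2/3}.\tag{13}$$

*No outliers.* Take $E=2+d^{-2/3+\epsilon}$, $\eta=d^{-2/3}$ and $X=3S_{E,\eta}$. By Fact 3.1, $X(g)=0$ w.o.p. By (13) and Lemma 4.2, $S_{E,\eta}(\xi)\le2/3$ w.o.p. By (11), this forces $\lambda_1\le E+\eta$. Replacing each $V_i$ by $-V_i$ gives the corresponding bound on $\lambda_d$.

*Individual eigenvalues.* By (12), $n(\lambda_a)-a\prec1$. We have $n(2-y)\asymp dy^{3/2}$ and $|n'(2-y)|\asymp dy^{1/2}$ for $0<y\le3$, and symmetrically at the lower edge. Inverting $n$ gives the stated bound when $\min\{a,d+1-a\}\ge d^{\epsilon}$. For the remaining indices, (12) and the absence of outliers place both $\lambda_a$ and $\gamma_a$ within $Cd^{-2/3+\epsilon}$ of the same edge. Since $\epsilon$ is arbitrary, the theorem follows. ∎

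### 6.3 Proof of Theorem 3

*The edge.* Fix $s_1,\dots,s_r\in\mathbb R$ and $h>0$. Put $E_a=2+s_ad^{-2/3}$, $\eta=hd^{-2/3}$ and
$$F=\prod_{a\le r}\Big(1-\varphi_0\big(S_{E_a,\eta}-a+1\big)\Big).$$
By (11),
$$\mathbf 1\{\lambda_a\le E_a\text{ for all }a\le r\}\le F\le\mathbf 1\{\lambda_a\le E_a+\eta\text{ for all }a\le r\}.$$
By (5) and (13), $|\mathbb EF(\xi)-\mathbb EF(g)|\le d^{-1/6+o(1)}$. Letting $d\to\infty$ and then $h\to0$ proves part 1.

*The bulk.* It suffices to prove convergence of Laplace functionals. Let $\varphi\ge0$ be smooth with compact support, and take $\eta=1/(d\rho_{\rm sc}(E))$ and $F=e^{-S_f}$. Since $S_f\ge0$, we may apply (5).

Put $h=d^{-3/5}$ and $t=h/(1+h)$. By (10) with $\theta=1$,
$$|\mathbb EF(\xi)-\mathbb EF(x(t))|\le t\,d^{o(1)}\to0 .$$
Next, observe that
$$\sqrt{1+h}\,H(x(t))=H(\xi)+\sqrt h\,H(g).$$

Condition on $\xi$. By Theorem 2, w.o.p. the matrix $M_d=H(\xi)$ has $m_d\le d^{0.35}$, whereas $dh=d^{0.4}$. Theorem 3.2 applies to every sequence with $m_d\le d^{0.35}$, and hence uniformly over such matrices. Its centering and scaling agree with ours in the limit, because
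$$E_h-E\sqrt{1+h}=O(h^2)=o(1/d),\qquad\rho_h(E_h)\to\rho_{\rm sc}(E).$$

Locally uniform convergence of the kernel implies convergence of Laplace functionals, by the Fredholm expansion and Hadamard's inequality. Averaging over $\xi$ shows that $\mathbb EF(x(t))$ converges to the Laplace functional of the sine process. This proves part 2. ∎

## 7 Sharpness and the hard instance

The conclusion of Theorem 2 implies $\sum_a|\lambda_a-\gamma_a|\prec1$ and $\|H\|_{\rm op}\le3$ w.o.p. Hence, for every fixed locally Lipschitz function $\psi$,
$$\mathrm{Tr}\,\psi(H)=d\int\psi\,\rho_{\rm sc}+O_\prec(1).\tag{14}$$

### 7.1 Proof of Theorem 4

*Part 1.* By orthonormality, $\mathrm{Tr}H^2=\ell/d\le d-d^{\epsilon}$. This contradicts (14) for $\psi(\lambda)=\lambda^2$.

*Part 2.* Set to zero the coefficients of the $2d-2$ off-diagonal basis elements in the first row and column. Then $|1\rangle$ is an eigenvector, and $A=|1\rangle\langle1|$ violates the bound.

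*Part 3.* Let $m=\lfloor d/3\rfloor$, and take three disjoint sets of indices, each identified with $\mathbb Z_m$. The $m^2$ triangles $(a,b,a+b)$, with one vertex in each set, are edge-disjoint.

For an edge $\{a,b\}$, the entrywise basis contains $(|a\rangle\langle b|+|b\rangle\langle a|)/\sqrt2$. In each triangle, replace the three such elements by their combinations with coefficient vectors
$$\tfrac13(1,-2,-2),\qquad\tfrac13(-2,1,-2),\qquad\tfrac13(-2,-2,1).$$
These vectors are orthonormal, so we still have an orthonormal basis. Each of the $3m^2$ new elements satisfies
$$\mathrm{Tr}V^3=6\cdot\tfrac4{27}\cdot2^{-3/2}=\tfrac{2\sqrt2}9 .$$

Give $\lceil d^{3/2+\epsilon}\rceil$ of the new elements a coefficient equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. This variable has mean zero, variance one and third moment $1/\sqrt2$. Use signs for all other coefficients. Then
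$$\mathbb E\,\mathrm{Tr}H^3=d^{-3/2}\sum_i\mathbb E\xi_i^3\,\mathrm{Tr}V_i^3\ge\tfrac29d^{\epsilon}.$$
But $|\mathrm{Tr}H^3|$ is always bounded by a power of $d$, so (14) would give $|\mathbb E\,\mathrm{Tr}H^3|\le d^{\epsilon/2}$ for large $d$. ∎

### 7.2 Proof of Corollary 5

Complete $V_1,\dots,V_\ell$ to a basis and give the added elements coefficient zero. The resulting coefficient vector is admissible, and $H=W/\sqrt d$.

Theorem 2 gives the operator norm. The trace norm follows from (14), since $\int|\lambda|\rho_{\rm sc}=8/(3\pi)$. Finally, $\sigma$ has unit trace, and it is positive semidefinite exactly when $\lambda_1(-H)\le2+sd^{-2/3}$. Part 1 of Theorem 3, applied to the basis $(-V_i)$, completes the proof. ∎

### 7.3 Remarks

**Fewer directions.** The construction in [LA24b] allows any $\ell\in[d^2/2,d^2-1]$. Our theorems cover the top of this range, and Theorem 4 shows that they cannot hold as stated once $d^2-\ell$ is polynomially larger than $d$. They describe the hard instance more precisely, but do not change the copy complexity bounds proved there.

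**Skewed coefficients.** Suppose that all coefficients are skewed. We expect Tracy–Widom fluctuations to persist around the shifted edge $2+d^{-5/2}\sum_i\mathbb E\xi_i^3\,\mathrm{Tr}V_i^3$. The shift can have order $d^{-1/2}$, which is much larger than the fluctuations. We have not proved this.

## Appendix A: Proof of Lemma 4.1

Put $c=\sqrt{1-t}$. Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(x(t))=\frac12\sum_i\mathbb E\Big[\partial_i^2F(x(t))-\frac{\xi_i}c\,\partial_iF(x(t))\Big].$$

Fix $i$ and condition on everything except $\xi_i$. Let $\psi(y)$ be the value of $\partial_iF(x(t))$ when $\xi_i$ is replaced by $y$. Then $\psi^{(k)}=c^k\,\partial_i^{k+1}F$, and the $i$th summand equals $c^{-1}\mathbb E[\psi'(\xi_i)-\xi_i\psi(\xi_i)]$.

Expand both terms about $0$ and use $\mathbb E\xi_i=0$. This gives
$$\mathbb E[\psi'(\xi_i)-\xi_i\psi(\xi_i)]=(1-\mathbb E\xi_i^2)\,\psi'(0)-\tfrac12\mathbb E\xi_i^3\,\psi''(0)+\mathbb E\,\mathcal R,$$
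where $|\mathcal R|\le(K^2/2+K^4/6)\sup|\psi'''|$ and the supremum is over the segment from $0$ to $\xi_i$.

For $y$ in this segment, the point at which the derivatives of $F$ are evaluated is $x(t)+c(y-\xi_i)e_i$, and $|c(y-\xi_i)|\le K$. Therefore $|\psi^{(k)}(y)|\le c\,[F]_{i,k+1}(x(t))$ for $k=1,2,3$. Taking expectations and summing over $i$ proves (4). ∎

## Appendix B: Proof of Lemma 6.1

Let $\chi$ be a smooth cutoff that is supported in $[-1,1]$ and equals $1$ near $0$. Define
$$\tilde\varphi(x+\mathrm iy)=\chi(y)\sum_{j=0}^4\varphi^{(j+1)}(x)\frac{(\mathrm iy)^j}{j!},\qquad\Psi(w)=\frac1\eta\,\tilde\varphi\Big(\frac{w-E}\eta\Big).$$
Then $\Psi$ extends $f'$ to the complex plane. It is supported in the box $|\mathrm{Re}\,w-E|\le L\eta$, $|\mathrm{Im}\,w|\le\eta$, and
$$|\bar\partial\Psi(w)|\le C\eta^{-2}\big(|\mathrm{Im}\,w|/\eta\big)^4 .$$

The Helffer–Sjöstrand formula gives $f'(H)=\frac1\pi\int\bar\partial\Psi(w)(H-w)^{-1}\,\mathrm d^2w$. We have $\partial_iS_f=d^{-1/2}\mathrm{Tr}[V_if'(H)]$. Differentiating $k-1$ more times and expanding in the eigenbasis yields
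$$\partial_i^kS_f=\frac{(-1)^{k-1}(k-1)!}{\pi d^{k/2}}\sum_{a_1,\dots,a_k}\ \prod_{j=1}^k\langle u_{a_j}|V_i|u_{a_{j+1}}\rangle\int\frac{\bar\partial\Psi(w)}{\prod_j(\lambda_{a_j}-w)}\,\mathrm d^2w,$$
where $a_{k+1}=a_1$.

Suppose that none of the $\lambda_{a_j}$ lies in $[E-L\eta,E+L\eta]$. Then $\prod_j(\lambda_{a_j}-w)^{-1}$ is holomorphic near the support of $\Psi$, and the integral vanishes by integration by parts.

For the other terms, note that every real $\lambda$ and every $w$ in the box satisfy
$$|\lambda-w|\ge\frac{|\mathrm{Im}\,w|}{3L\eta}\,|\lambda-E-\mathrm i\eta| .$$
Indeed, if $|\lambda-E|\le2L\eta$, use $|\lambda-w|\ge|\mathrm{Im}\,w|$. Otherwise use $|\lambda-w|\ge|\lambda-E|/2$.

Since $k\le4$ and the box has area $4L\eta^2$, the integral is at most $C\prod_j|\lambda_{a_j}-E-\mathrm i\eta|^{-1}$. One of the $k$ indices ranges over the $\mathcal N$ eigenvalues in the window, and its factor is at most $1/\eta$. Summing freely over the other $k-1$ indices proves the lemma. ∎
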